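# A Square Root Law for Pattern Based Linear Regression with Don't Cares and Mismatches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the pattern whose occurrence counts in a set of strings give the best least squares fit to numeric values attached to the strings. A pattern may have any length, up to $k_1$ don't care or degenerate symbols, and its own mismatch threshold of at most $k_2$. For a fixed alphabet and fixed $k=k_1+k_2\ge1$, we show that strings of total length $N$ give rise to $O(N^{k/2+1})$ distinct count vectors, and that this bound is tight. In contrast, don't care patterns can have $\Omega(N^{k+1})$ distinct sets of occurrences. We give a deterministic algorithm that visits all the count vectors, and so finds the optimal pattern, in $O(N^{k/2+1}\log N)$ time. For don't care patterns over four letters, we also show that no combinatorial algorithm has a smaller exponent, assuming the combinatorial clique hypothesis.

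## 1 Introduction

The sites at which a protein binds to DNA resemble one another, but are seldom identical. Some positions accept several nucleotides, some accept any, and a few mismatches may be tolerated. A method that explains measured properties of sequences through their patterns must allow for this variation.

Bussemaker et al. [2] scored a substring by the linear fit between its numbers of occurrences and gene expression levels. When only presence or absence is recorded, the best substring can be found in linear time [3]. Bannai, Hatano, Inenaga and Takeda [1] gave exact algorithms for counts, with no limit on the length of the substring. They use the fact that strings of total length $N$ have only $O(N)$ substrings with different counts. For don't care, degenerate and approximate patterns they proposed a branch and bound search, as had been done for classification [4, 5]. This search has no worst case guarantee beyond exhaustive enumeration.

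We ask how many candidates these richer classes really contain. Let $k$ bound the number of positions at which a pattern may depart from an occurrence. Choosing a substring and altering $k$ positions gives $O(N^{k+2})$ candidates. For a given length, neighborhoods and don't care positions are enumerated in this way in [6–8]. Identifying patterns with the same occurrences, by means of a trie or by listing *maximal motifs* [9, 10], leaves $O(N^{k+1})$ candidates. We know of no better worst case bound for finding the optimal pattern, and this identification cannot give one. In the string $0^M10^M$, there are $\Theta(M^{k+1})$ patterns of length at most $M$ that consist of zeros and $k$ interior don't cares. All are maximal, and all have different sets of occurrences. When $k$ is unbounded, related motif problems are NP-hard [11].

In this paper, we show that counts collapse much further than sets of occurrences. For a fixed alphabet and fixed $k$, each don't care, degenerate symbol or permitted mismatch multiplies the worst case number of count vectors by $\sqrt N$ rather than by $N$. This gives an $O(N^{k/2+1}\log N)$ time algorithm for all three classes and their mixtures, where errors are substitutions and the error threshold is part of the pattern (Theorem 1). The bound on the number of count vectors is tight (Theorem 2). For don't care patterns over four letters, a smaller exponent in the running time would beat exhaustive search for cliques (Theorem 3).

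Several of our tools are known. Tries of modified suffixes are used in text indexing [12, 13]. The principle that a string has few approximate occurrences unless it is nearly periodic is due to Bringmann, Künnemann and Wellnitz [14], and was sharpened in [15]. Separate treatment of short and long strings, and anchoring at the places where a period breaks, appear in work on longest common substrings [16]. The main new step concerns nearly periodic patterns, such as those in the example above. We slide their altered positions to a few canonical places, which changes the occurrences but preserves every count.

## 2 Preliminaries

Fix an alphabet $\Sigma$ and a family $\Lambda$ of subsets of $\Sigma$, each of size at least two, called *classes*. A *symbol* is a letter or a class, and a letter is identified with the set containing only that letter. Fix integers $k_1,k_2\ge0$ with $k=k_1+k_2\ge1$. Constants in asymptotic notation may depend on $\Sigma$ and $k$. Intervals are intervals of integers.

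**Definition 1.** *A pattern is a pair $p=(w,r)$, where $w$ is a nonempty string of symbols, at most $k_1$ of which are classes, and $0\le r\le k_2$. An occurrence of $p$ is a substring $U$ of length $|w|$, taken with its position, such that $U[d]\notin w[d]$ for at most $r$ offsets $d\in[0,|w|)$. These offsets are called errors. We write $\psi_p(s)$ for the number of occurrences of $p$ in $s$.*

*Don't care patterns* are the case $\Lambda=\{\Sigma\}$, $k_2=0$. *Degenerate patterns* are the case $k_2=0$, and *approximate patterns* are the case $k_1=0$.

The input is a sequence $(s_1,y_1),\dots,(s_n,y_n)$ of nonempty strings, not necessarily distinct, with real values. Let $N$ be the total length of the strings. The *count vector* of $p$ is $\boldsymbol\psi_p=(\psi_p(s_1),\dots,\psi_p(s_n))$.

**Definition 2 (Pattern Based Linear Regression [1]).** *Find a pattern $p$ that minimizes $RSS(\boldsymbol y|\boldsymbol\psi_p)$, where*
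$$RSS(\boldsymbol y|\boldsymbol x)=\min_{\beta_0,\beta_1}\sum_{i=1}^n(y_i-\beta_0-\beta_1x_i)^2 .$$

After centering $\boldsymbol y$, we have
$$RSS(\boldsymbol y|\boldsymbol x)=\sum y_i^2-\frac{(\sum x_iy_i)^2}{\sum x_i^2-(\sum x_i)^2/n},\tag{1}$$
where the fraction is read as 0 if $\boldsymbol x$ is constant. A pattern that does not occur has the worst possible score and can be ignored. We work on a word RAM, with unit cost arithmetic on the values $y_i$.

Our algorithms hold an array $\boldsymbol x\in\mathbf Z^n$ and change one entry at a time. From time to time they *report* a pattern, described in $O(1)$ words. A report of $p$ is *correct* if $\boldsymbol x=\boldsymbol\psi_p$ at that moment. Every subroutine undoes its changes to $\boldsymbol x$ when it finishes.

Let $T$ be the concatenation of $s_1,\dots,s_n$, with distinct *separators* from outside $\Sigma$ between them and at both ends. A *window* is an interval of $T$ without separators. The longest common prefix of two suffixes of $T$ can be found in constant time after $O(N\log N)$ preprocessing [19]. We call this an *LCP query*.

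A *placement* is a finite set of pairs $(d,\lambda)$ with distinct integer *positions* $d$, whose *labels* $\lambda$ are symbols. We write $D+z$ for the placement $D$ with every position increased by $z$. To *apply* $D$ to a string is to write $\lambda$ at offset $d$ for each $(d,\lambda)\in D$. The string $w$ of a pattern is obtained from any occurrence by applying a placement of size at most $k$. In particular, two occurrences of a pattern differ in at most $2k$ offsets.

**Definition 3.** *A pattern $(w,r)$ that occurs is closed if:*

1. *whenever all occurrences have the same letter $c$ at an offset $d\in[0,|w|)$, we have $w[d]=c$;*
2. *the occurrences are not all preceded, and are not all followed, by one and the same letter of $\Sigma$.*

**Lemma 1.** *Every nonzero count vector is the count vector of a closed pattern.*

*Proof.* If condition 1 fails at $d$, replace $w[d]$ by $c$. If the old symbol did not contain $c$, also decrease $r$ by one. On the old occurrences, the number of errors minus the threshold is unchanged. On other windows it does not decrease. The occurrences therefore stay the same. If condition 2 fails, extend $w$ by the common letter, which preserves all counts. Only finitely many such steps are possible. □

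## 3 Methods

### 3.1 Nearly Periodic Windows

Let $\ell_0$ be the least power of two that is at least $\max\{\sqrt N,24k+3\}$. A window or pattern is *short* if its length is less than $\ell_0$. Otherwise it is *long*, and its *scale* is the power of two $\ell$ such that its length lies in $[\ell,2\ell)$. For each scale $\ell$, with $\ell_0\le\ell\le N$, put
$$\tau=\lfloor \ell/(24k+3)\rfloor,\qquad m=N/\ell .$$
Then $N/\tau=O(m)$, and the values of $m$ form a geometric sequence bounded by $\sqrt N$. The following notions all refer to one scale.

A *background* is a two-way infinite string $P:\mathbf Z\to\Sigma$ with a period of at most $\tau$. By the periodicity lemma [20], two backgrounds that agree on $2\tau$ consecutive positions are equal. A window $[t,t+l)$ is *within distance $c$ of $P$* if $T[t+d]\ne P[d]$ for at most $c$ offsets $d\in[0,l)$. A long window is *$c$-periodic* if it is within distance $c$ of a background of its scale.

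**Seeds and Defects.** A *seed* is an interval $[j\tau,(j+2)\tau)$ on which $T$ agrees with a background. This background is unique. The positions at which $T$ disagrees with it, including all separators, are the *defects* of the seed. There are $O(m)$ seeds.

For each seed we store the $8k+1$ nearest defects on each side, or all of them if there are fewer. Let $A$ be the set of all stored defects, so that $|A|=O(m)$. We also store the smallest period of each seed, and a position at which the lexicographically least rotation of this period begins. One LCP query then tells whether the backgrounds of two seeds are shifts of each other, and by how much. Scanning $T$ once for each seed gives all this information in $O(Nm)$ time, which is $O(N^{3/2})$ over all scales.

Every interval of length $3\tau$ contains an interval of the form $[j\tau,(j+2)\tau)$. A window of scale $\ell$ contains $8k+1$ disjoint intervals of length $3\tau$. Hence:

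> (∗) If a window of scale $\ell$ starting at $t$ is within distance $8k$ of $P$, then it contains a seed with background $u\mapsto P[u-t]$.

A window of scale $\ell$ contains $O(1)$ seeds. For $c\le8k$, we can therefore test in constant time whether it is $c$-periodic, and if so find a background and the offsets of disagreement.

The next lemma shows that a window far from periodic can differ from its near copies at only a few offsets. Its first step is a simple form of the dichotomy in [14, 15].

**Lemma 2.** *In $O(N^{3/2})$ time we can compute, for every position $t$, a set $J(t)\supseteq[0,\ell_0)$ of size $O(\sqrt N)$ with the following property. If a long window starting at $t$ is not $2k$-periodic, and another window of the same length differs from it in at most $2k$ offsets, then all these offsets belong to $J(t)$.*

*Proof.* Fix $t$ and a scale $\ell$. Let $W$ be the shortest window of this scale that starts at $t$ and is not $2k$-periodic. If there is none, the scale contributes nothing. Within a scale, prefixes of $2k$-periodic windows are $2k$-periodic, so $W$ can be found by binary search.

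We first list $O(m)$ positions that include the start $t'$ of every window $U$ of length $|W|$ differing from $W$ in at most $2k$ offsets. Choose $2k+1$ disjoint blocks of length $3\tau$ in $W$. One of them is unchanged in $U$, and we consider each block in turn. The stored seeds and defects tell us whether it has a period of at most $\tau$.

If it has no such period, its occurrences in $T$ are more than $\tau$ apart. There are $O(m)$ of them, and the suffix array lists them in $O(m+\log N)$ time. Each gives one value of $t'$.

Otherwise, let $P$ be the background that continues the block, indexed by offsets in $W$. Since $W$ is not $2k$-periodic, it disagrees with $P$ at more than $2k$ offsets. Take the $2k+1$ of these nearest to the block. They can be read from the stored defects of a seed in the block. At one of them, say $d$, the window $U$ agrees with $W$ and hence disagrees with $P$. Strictly between the block and $d$, the window $W$ has at most $2k$ disagreements with $P$, so $U$ has at most $4k$. The copy of the block in $U$ contains a seed, and $t'+d$ is thus a stored defect of that seed. Hence $t'\in A-d$, which again leaves $O(m)$ values.

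For each listed $t'$, use LCP queries to find the first $2k$ offsets at which the suffixes starting at $t$ and $t'$ differ, and put them in $J(t)$. Every window of this scale that starts at $t$ and is not $2k$-periodic has $W$ as a prefix, so the required property holds. The scale contributes $O(m)$ offsets in $O(m+\log N)$ time. Summing over scales and positions gives the stated bounds. □

### 3.2 Short Patterns and Patterns Far from Periodic

Call a pattern *nearly periodic* if it is long and has a $4k$-periodic occurrence. All other patterns are handled by a trie in which the suffix at $t$ is modified only at offsets in $J(t)$. Such a trie may miss occurrences, so we also need a test that certifies that none was missed.

**Lemma 3.** *In $O(N^{k/2+1}\log N)$ time we can make $O(N^{k/2+1})$ correct reports that include every closed pattern that is not nearly periodic.*

*Proof.* Treat each $r\in[0,k_2]$ separately. Consider all pairs $(t,D)$ in which $T[t]$ is a letter and $D$ is a placement such that:

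- every position $d$ of $D$ lies in $J(t)$, with $t+d$ before the next separator;
- every $(d,\lambda)\in D$ has $\lambda\ne T[t+d]$;
- at most $k_1$ labels are classes, and at most $r$ elements $(d,\lambda)$ have $T[t+d]\notin\lambda$.

These conditions imply $|D|\le k$, so there are $O(N\cdot N^{k/2})$ pairs. They also remain true when elements are removed from $D$.

The string of $(t,D)$ is the text from $t$ through the next separator, with $D$ applied. Different pairs have different strings. Two strings are compared with $O(1)$ LCP queries, so we can sort them and build their compacted trie within the time bound. We also make the point just before each final separator an explicit node.

Consider an internal node that spells a nonempty string $w$. Say that $t$ is *found* at this node if some pair $(t,D)$ lies below it. Every found $t$ starts an occurrence of $(w,r)$. Conversely, an occurrence at $t$ is found if every offset $d$ with $T[t+d]\ne w[d]$ lies in $J(t)$.

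We report $(w,r)$ if it is short, or if both of the following hold:

(a) one arbitrarily chosen found occurrence is not $4k$-periodic;

(b) there is no offset $d<|w|$ at which all found occurrences have the same letter $c\ne w[d]$.

Condition (a) takes constant time to test. For (b), intersect the sets $\{(d,T[t+d]):(d,\lambda)\in D\}$ over the leaves below the node. With each such leaf, its restriction to positions less than $|w|$ is also below the node. Thus (b) holds exactly when the intersection is empty. One bottom-up pass computes all the intersections.

We claim that every occurrence of a reported pattern is found. For short patterns this follows from $[0,\ell_0)\subseteq J(t)$. For a long pattern, take an occurrence at $t$. It differs in at most $2k$ offsets from the occurrence tested in (a), so it is not $2k$-periodic. If $T[t+d]\ne w[d]$, then by (b) some found occurrence differs from it at $d$. Lemma 2 gives $d\in J(t)$, proving the claim.

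Now let $(w,r)$ be closed and not nearly periodic. The same argument, with condition 1 of Definition 3 in place of (b), shows that the trie contains a pair $(t,D)$ for every occurrence $t$, where $D$ turns that occurrence into $w$. By condition 2, either some occurrence is followed by a separator, or two are followed by different letters. Hence $w$ is an explicit node. It is short or satisfies (a) and (b), so it is reported.

It remains to maintain $\boldsymbol x$. We keep a set of active leaves, with a counter for each $t$, and let $x_i$ be the number of positions of $s_i$ whose counter is positive. We use the usual smaller-half traversal. At each node, process recursively all children except one with the most leaves, deactivating their leaves afterwards. Then process the remaining child, keep its leaves active, and reactivate those of the other children. The active leaves are now exactly those below the node, so its report is correct. Each leaf is activated $O(\log N)$ times. □

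### 3.3 Sliding to Canonical Positions

In a nearly periodic pattern, an altered symbol can affect the occurrences wherever it is put, so there is no small set of relevant offsets. Its effect on the *counts*, however, rarely changes when it is moved by one period. We first prove this in an abstract form.

Fix an integer $q\ge1$. A *test* $F$ consists of a nonempty finite arithmetic progression $I_F$ with difference $q$, a nonempty placement $S_F$ of size at most $k$, an index $i_F\in[1,n]$, and an integer weight. A *hit* of a placement $D$ is a pair $(F,z)$ with
$$z\in I_F\quad\text{and}\quad S_F+z\subseteq D .$$
The hit *uses* the elements of $S_F+z$. Let $\boldsymbol h(D)\in\mathbf Z^n$ be the vector whose $i$th entry is the total weight of the hits with $i_F=i$.

**Lemma 4 (sliding lemma).** *Given $O(m)$ tests, we can visit $O(m^k)$ placements $D$ of size at most $k$, maintaining $\boldsymbol h(D)$, in $O(m^k\log(m+1))$ time, so that the following holds. Every placement $D$ of size at most $k$ can be turned into a visited placement $D^*$ by deleting elements and moving elements by multiples of $q$. Moreover, $\boldsymbol h(D^*)=\boldsymbol h(D)$, and every element of $D^*$ is used by a hit.*

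*Proof.* By translating $S_F$ and $I_F$ in opposite directions, we may assume that each $S_F$ contains position 0. Let $\Delta$ be the set of all differences between two positions of the same $S_F$. It is symmetric and contains 0. Put
$$\Delta^+=\Delta+\{-q,0,q\},\qquad E=\bigcup_F\{\min I_F,\ \max I_F+q\}.$$
Both sets have size $O(m)$. Join two elements of a placement by an edge if their positions differ by a member of $\Delta^+$.

*Canonical form.* Delete from $D$ all elements used by no hit. This does not change the hits. Suppose that some connected component $C$ has no position in $E$, and replace $C$ by $C-q$.

Both before and after the move, no difference between a position of this component and a position outside it belongs to $\Delta$. Thus positions do not collide, and each hit lies entirely inside or entirely outside the component. The hits outside are unchanged. If $S_F+z\subseteq C$, then $z$ is a position of $C$, so $z\notin E$, and therefore
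$$z\in I_F\iff z-q\in I_F .$$
Hence $(F,z)\mapsto(F,z-q)$ is a bijection from the hits inside $C$ to the hits inside $C-q$. The vector $\boldsymbol h$ is preserved, and every element is still used by a hit.

Each move decreases the sum of the positions, and only finitely many positions can be used by hits. The process therefore ends with a placement $D^*$ in which every component has a position in $E$.

*Enumeration.* A component of size $c$ has the form $C_0+e$, where $e\in E$ and $C_0$ is a connected placement containing position 0. By choosing a spanning tree and its differences in $\Delta^+$, we can list all such $C_0$ in $O(m^{c-1})$ time. Singling out one component, we can write every nonempty $D^*$ as
$$D_0\cup(C_0+e),\qquad e\in E,$$
where $(D_0,C_0)$ ranges over a list of $O(m^{k-1})$ pairs. We visit the empty placement separately. For each pair, we let $e$ run through $E$, sorted first by residue modulo $q$ and then by value. We skip values at which positions collide.

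*Maintaining the vector.* In a hit $(F,z)$, the number $z$ is either a position of $D_0$, or is $c+e$ for a position $c$ of $C_0$. For a fixed pair this gives $O(m)$ potential hits, of two kinds.

- Let $z$ be a position of $D_0$. If $S_F+z\subseteq D_0$, being a hit does not depend on $e$. Otherwise a fixed element of $S_F+z$ must belong to $C_0+e$, which leaves at most $k$ values of $e$ to check.
- Let $z=c+e$. If $S_F+c\subseteq C_0$, we have a hit exactly when $e\in I_F-c$, which is a contiguous range in our order. Otherwise a fixed element of $S_F+c$, shifted by $e$, must belong to $D_0$. This again leaves at most $k$ values to check.

Each potential hit is thus present on $O(1)$ ranges, which are located by binary search. We add its weight on entering a range and subtract it on leaving. Each pair takes $O(m\log(m+1))$ time. □

### 3.4 Nearly Periodic Patterns

**Lemma 5.** *For each scale $\ell$, in $O(Nm^k\log N)$ time we can make $O(Nm^k)$ correct reports whose count vectors include those of all closed nearly periodic patterns of that scale.*

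*Proof.* A *base* is a $6k$-periodic window of scale $\ell$ that starts immediately after a position of $A$. There are at most $|A|\ell=O(N)$ bases.

Every closed nearly periodic pattern of this scale has an occurrence that is a base. Indeed, one occurrence is within distance $4k$ of some background $P$, so all occurrences are within distance $6k$ of $P$. By closedness, one of them starts at a position $t$ with $T[t-1]\ne P[-1]$. By (∗) it contains a seed for the corresponding shift of $P$. The position $t-1$ is among the $6k+1$ nearest defects to the left of that seed, so $t-1\in A$.

Fix a base $W$ of length $l$, and a background $P$ within distance $6k$ of it. Let $q$ be the smallest period of $P$, and let
$$Y=\{d\in[0,l):W[d]\ne P[d]\}.$$
We process $W$ in $O(m^k\log N)$ time.

*Grouping the possible occurrences.* Call $z$ a *candidate* if $[z,z+l)$ is a window within distance $8k$ of $P$. If the string of a pattern differs from $W$ in at most $k$ offsets, then all its occurrences start at candidates. For a candidate $z$, let
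$$X(z)=\{u\in[z,z+l):T[u]\ne P[u-z]\}.$$
We partition the candidates into $O(m)$ progressions with difference $q$, called *pieces*, with the following properties:

1. the windows of a piece lie in one string $s_i$ and have the same set $X(z)$;
2. if a piece has more than one member, then $X(z)-z$ is disjoint from $Y$ for each member $z$.

To do so, take each seed whose background is a shift of $P$. The integers $z$ for which this background equals $u\mapsto P[u-z]$ form one residue class modulo $q$. Restrict the class to those $z$ for which $[z,z+l)$ contains the seed. Cut it wherever a stored defect of the seed enters or leaves $[z,z+l)$. Keep the parts in which this interval contains at most $8k$ stored defects, none of them a separator. On these parts, the stored defects in the interval are exactly $X(z)$.

By (∗), the resulting $O(m)$ progressions cover all candidates. Within each residue class they are intervals, so cutting at all their endpoints and discarding duplicates makes them disjoint. Finally, cut out of each progression, as singletons, the $O(1)$ values $z$ for which $X(z)-z$ meets $Y$. This yields $O(m)$ pieces in $O(m\log N)$ time.

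*Expressing the counts by tests.* Fix a placement $D_Y$ with positions in $Y$, and an integer $\sigma\in[0,k_2]$. There are $O(1)$ choices. For a placement $D$ with positions in $[0,l)\setminus Y$, let
$$b(D)=|\{(d,\lambda)\in D:P[d]\notin\lambda\}| .$$
Let $w$ be $W$ with $D_Y\cup D$ applied, and put $p(D)=(w,\sigma+b(D))$. Call $D$ *admissible* if its positions lie in $[0,l)\setminus Y$, if $|D_Y|+|D|\le k$, and if $p(D)$ respects the bounds $k_1$ and $k_2$.

Let $z$ belong to a piece $I$, and let $X'=\{u\in X(z):u-z\notin Y\}$. This set depends only on $I$. Write $[\cdot]$ for the indicator of a condition. The number of errors of $w$ at $z$ is
$$b(D)+\sum_{d\in Y}\big[T[z+d]\notin w[d]\big]+\sum_{u\in X'}\Big(\big[T[u]\notin w[u-z]\big]-\big[P[u-z]\notin w[u-z]\big]\Big).\tag{2}$$
Here $b(D)$ counts the errors outside $Y$ as if the window agreed with $P$, and the last sum corrects this count where it does not. Thus $p(D)$ occurs at $z$ exactly when the two sums in (2) total at most $\sigma$.

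The first sum does not depend on $D$. It is also constant on $I$, since in a piece with several members $T[z+d]=P[d]$ for all $d\in Y$. In the second sum, $P[u-z]$ is constant on $I$. The symbol $w[u-z]$ is the label of $u$ in $D+z$, or is $P[u-z]$ if there is no such label. Hence there is a single function $f$ on placements with positions in $X'$ such that, for all $z\in I$,
$$[p(D)\text{ occurs at }z]=f(\text{restriction of }D+z\text{ to }X').$$
Put $\alpha_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(S')$. By inclusion and exclusion, for $|D|\le k$ the right side equals
$$\sum_S\alpha_S\,[S-z\subseteq D],$$
where $S$ ranges over the $O(1)$ placements of size at most $k$ with positions in $X'$.

The empty $S$ contributes the constant $\alpha_\emptyset|I|$ to the count in $s_i$. Each other $S$ gives a test with progression $-I$, placement $S$, index $i$ and weight $\alpha_S$. Over all pieces we obtain $O(m)$ tests, and a vector $\boldsymbol x_0$ with $O(m)$ nonzero entries, such that
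$$\boldsymbol\psi_{p(D)}=\boldsymbol x_0+\boldsymbol h(D)\qquad\text{for every admissible }D.\tag{3}$$
Every position that can be used by a hit lies in $[0,l)\setminus Y$.

*Reporting.* Start from $\boldsymbol x_0$, run the procedure of Lemma 4, and report $p(D)$ whenever the visited placement is admissible. The reports are correct by (3).

Now let $(w,r)$ be any pattern that has $W$ as an occurrence. Split the placement turning $W$ into $w$ into its part $D_Y$ on $Y$ and the remainder $D$. Since $b(D)$ counts the errors of $W$ outside $Y$, the number $\sigma=r-b(D)$ lies in $[0,k_2]$. For these choices, $D$ is admissible and $(w,r)=p(D)$.

Let $D^*$ be given by Lemma 4. Its elements are used by hits, so its positions lie in $[0,l)\setminus Y$. Deletions and moves by multiples of $q$ do not increase the size, the number of class labels, or the value of $b$. Therefore $D^*$ is admissible. The pattern $p(D^*)$ is reported, and by (3) it has the same count vector as $(w,r)$. □

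### 3.5 Finding the Optimal Pattern

**Algorithm 1:** Finding the optimal pattern.

```
1  for each scale, compute the seeds and their stored defects;
2  compute J(t) for every position t;                       /* Lemma 2 */
3  for r = 0, ..., k2, build and traverse the trie;         /* Lemma 3 */
4  for each scale, each base, and each choice of D_Y, σ do
5      build the tests and visit the canonical placements;  /* Lemmas 4, 5 */
6  return a reported pattern with the smallest score;
```

**Theorem 1.** *Fix $\Sigma$, $\Lambda$, $k_1$ and $k_2$, with $k=k_1+k_2\ge1$. On strings of total length $N$, the patterns of Definition 1 have $O(N^{k/2+1})$ distinct count vectors. Algorithm 1 visits every nonzero one, and solves pattern based linear regression, in $O(N^{k/2+1}\log N)$ time.*

*Proof.* By Lemmas 1, 3 and 5, all reports are correct and every nonzero count vector is reported. The sum of $Nm^k$ over the scales is geometric and is $O(N^{k/2+1})$. This gives the bounds on the number of reports and on the time. The sums in (1) are updated in constant time when one entry of $\boldsymbol x$ changes, so each report is scored in constant time. □

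Only the last sentence of the proof uses least squares. The same argument therefore gives the following.

**Corollary 1.** *The time bound of Theorem 1 holds for optimizing, over the patterns that occur, any score determined by a fixed number of sums $\sum_i g_j(y_i,\psi_p(s_i))$, provided that the $g_j$ and the score can be evaluated in constant time.*

Examples are regression on presence or absence, regression on capped counts, and the usual contingency table scores for separating positive from negative strings.

## 4 Lower Bounds

### 4.1 The Number of Candidates

For substrings, the nodes of the suffix tree form a list of $O(N)$ patterns that contains an optimal pattern for every $\boldsymbol y$. Theorem 1 gives such a list for the patterns of Definition 1. Its size is the best possible.

**Theorem 2.** *Suppose that $|\Sigma|\ge2$, and that $\Lambda\ne\emptyset$ if $k_1>0$. For every large $N$, there are strings of total length at most $N$ that have $\Omega(N^{k/2+1})$ distinct count vectors. For these strings, any list of patterns that contains an optimal pattern for every $\boldsymbol y$ has size $\Omega(N^{k/2+1})$.*

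*Proof.* Choose two letters 0 and 1, lying in a common class if $k_1>0$. Let $\mu$ be the binary string of length $2^{k+3}$ with ones exactly at positions $2,4,\dots,2^{k+3}$. The differences between these positions are distinct. For $M\ge2$, let $R=0^M\mu\,0^{(k+1)M}$, and divide the zeros outside $\mu$ into $k+2$ consecutive zones of length $M$. For each position $u$ in a zone, the input contains the string $R_u$ obtained by changing that zero to 1. The total length is $\Theta(M^2)$.

Form a pattern from $R$ by deleting between 1 and $M$ letters at each end, and choosing one position in each of the $k$ middle zones. Write the class containing 0 and 1 at the first $k_1$ chosen positions, write 1 at the others, and set $r=k_2$. There are $M^{k+2}$ such patterns.

If the copy of $\mu$ in the pattern is not aligned with the copy in $R_u$, then at most two of its $k+3$ ones lie on ones. This gives more than $k$ errors. If the copies are aligned, there are at most $k_2$ errors when $u$ is a deleted or chosen position, and $k_2+1$ errors otherwise. The count vector is therefore the indicator of the deleted and chosen positions. These $M^{k+2}$ vectors are distinct and nonconstant.

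If $\boldsymbol y$ is one of them, the optimal score is 0, so $\boldsymbol y$ is an affine function of the count vector of any optimal pattern. At most two nonconstant 0–1 vectors are affine functions of a given vector. The list must therefore contain at least $M^{k+2}/2$ patterns. □

### 4.2 A Reduction from Clique

Theorem 2 does not restrict algorithms that use $\boldsymbol y$ to discard candidates, as branch and bound does. The next theorem applies to these as well. We state it as an explicit reduction, which does not rely on the exponential time hypothesis, recently reported to be false [21]. Splitting a clique into smaller cliques follows [17, 18].

**Theorem 3.** *Fix $k\ge1$ and $\gamma\ge1$. Suppose that pattern based linear regression for patterns with at most $k$ don't cares, over four letters, can be solved in $O(N^\gamma)$ time. Then for every fixed $h\ge1$, a clique of size $K=(k+2)h$ in a graph with $v$ vertices can be detected in $O(v^{(2h+3)\gamma})$ time.*

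*Proof.* List the cliques $C_1,\dots,C_M$ of size $h$. We may assume $1\le M\le v^h$. Each don't care will select one of them, and so will each end of the pattern.

*Segments.* The alphabet is $\{0,1,\mathtt a,\mathtt b\}$. Let
$$R=0^M\,1\,0^{kM}\,1\,0^M,$$
and call its two ones the *markers*. Divide its zeros into zones $0,\dots,k+1$ of length $M$. Number the positions of each zone from 1 to $M$, starting from the outer end in the two *outer* zones $0$ and $k+1$. Let $R_{j,u}$ be $R$ with a 1 at position $u$ of zone $j$. In $R_{j,u}$, the markers are the only two ones at distance $kM+1$.

A list of segments $g_1,\dots,g_c$ stands for the string $\mathtt a^{k+1}g_1\mathtt a^{k+1}\cdots g_c\mathtt a^{k+1}$. Let $Z$ be the list containing each $R_{j,u}$ once, and let $Z\circ g$ be this list with $g$ appended. For a pattern $p$, put
$$x(s)=\psi_p(s)-\psi_p(Z).$$
Because the regression has an intercept, using $x$ in place of $\psi_p$ does not change the score.

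For $\boldsymbol u=(u_0,\dots,u_{k+1})\in[1,M]^{k+2}$, form $p_{\boldsymbol u}$ from $R$ by deleting the first $u_0$ and the last $u_{k+1}$ letters, and putting a don't care at position $u_j$ of each middle zone $j$. It occurs once in $R_{j,u}$ if $j$ is a middle zone and $u=u_j$, or if $j$ is an outer zone and $u\le u_j$. Otherwise it does not occur in $R_{j,u}$. None of its occurrences covers a letter $\mathtt a$.

Let $f=(f_0,\dots,f_{k+1})$ be functions from $[1,M]$ to $\{0,1\}$, and put $f_j(0)=0$. Let $Z(f)$ be the list with $1+f_j(u)$ copies of $R_{j,u}$ for middle zones, and $1+f_j(u)-f_j(u-1)$ copies for outer zones. For the pattern $p_{\boldsymbol u}$, telescoping gives
$$x(Z(f))=\sum_{j=0}^{k+1}f_j(u_j).\tag{4}$$

*The input.* Let $H=\binom{k+2}{2}v$. For each pair of zones $i<j$ and each vertex $c$, define
$$f_i(u)=[c\in C_u],\qquad f_j(u)=[\text{some vertex of }C_u\text{ is not adjacent to }c],$$
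and let the other functions be zero. Here no vertex is adjacent to itself. Include $Z(f)$ twice, with values 0 and 1. Call these $2H$ strings the *graph strings*.

For $a,b\in\{0,1\}$ we have $(a+b)^2+(a+b-1)^2=1+4ab$. Hence, for $p_{\boldsymbol u}$, the line $y=x$ has squared error $H+4B$ on the graph strings, where $B$ counts the triples $(i,j,c)$ with $f_i(u_i)=f_j(u_j)=1$. We have $B=0$ exactly when $C_{u_0},\dots,C_{u_{k+1}}$ together form a clique of size $K$.

Let $R'$ and $R''$ be $R$ with the first and the second marker, respectively, changed to 0. Also include $100H^3$ copies of each of the following *control strings*:

- with value 0: $Z$, $Z\circ0^{|R|}$, $Z\circ R'$ and $Z\circ R''$;
- with value 1: $Z\circ R$; the same string with $\mathtt a$ replaced by $\mathtt b$; and, for each zone $j$, the string $Z(f)$ with $f_j=1$ on $[1,M]$ and all other functions zero.

The total length and the construction time are $O(H^3M^2)=O(v^{2h+3})$. We show that the optimal score is at most $H$ if and only if the graph has a clique of size $K$.

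Every $p_{\boldsymbol u}$ fits the control strings exactly with the line $y=x$. A clique therefore gives a score of at most $H$.

*The converse.* Suppose that a pattern $p$ and a line $y=\beta_0+\beta_1x$ have squared error at most $H$. Each control string then has a residual of absolute value at most $\eta=1/(10H)$. Since $x(Z)=0$, we get
$$|\beta_0|\le\eta,\qquad |\beta_1x(s)-y|\le2\eta\quad\text{for each control string $s$ with value $y$.}\tag{5}$$

As $Z$ is a prefix of $Z\circ R$, we have $x(Z\circ R)\ge0$, and (5) gives $\beta_1>0$. Thus $x$ is positive on every control string with value 1, and is larger there than on any control string with value 0. In particular, $p$ occurs in both versions of $Z\circ R$, so it contains neither $\mathtt a$ nor $\mathtt b$. It contains a 1, since otherwise $x(Z\circ0^{|R|})\ge x(Z\circ R)$.

With at most $k$ don't cares, $p$ cannot cover a block $\mathtt a^{k+1}$. Each occurrence therefore meets exactly one segment. The count in a list is the sum of the numbers $\phi(g)=\psi_p(\mathtt a^{k+1}g\mathtt a^{k+1})$ over its segments.

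Since $p$ contains a 1, we have $1\le\phi(R)\le2$, and so $\beta_1\ge(1-2\eta)/2>2\eta$. Now (5) forces $\phi(R')=\phi(R'')=0$. Every occurrence counted by $\phi(R)$ must therefore put a 1 of $p$ on each marker. This fixes the alignment, in $R$ and in every $R_{j,u}$. It follows that $\phi(R)=1$, that $|\beta_1-1|\le2\eta$, and that $x=1$ on every control string with value 1.

At this alignment, $\phi(R_{j,u})$ is 0 if position $u$ of zone $j$ is covered by a letter of $p$, and is 1 otherwise. The control strings for the middle zones thus force one don't care into each of these zones, and no don't care remains. Those for the outer zones show that $p$ covers neither end of $R$. Hence $p=p_{\boldsymbol u}$ for some $\boldsymbol u$.

On a graph string, $x\in\{0,1,2\}$ by (4), so the prediction $\beta_0+\beta_1x$ is within $5\eta$ of $x$. The triangle inequality gives
$$\sqrt{H+4B}\le\sqrt H+5\eta\sqrt{2H}=\sqrt H+\frac1{\sqrt{2H}}<\sqrt{H+4}.$$
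Therefore $B=0$, and the graph has a clique of size $K$. □

The *combinatorial clique hypothesis* asserts that, for every fixed $K\ge3$ and $\epsilon>0$, no combinatorial algorithm detects cliques of size $K$ in $O(v^{(1-\epsilon)K})$ time [18]. As usual, "combinatorial" is an informal term that excludes methods like fast matrix multiplication. Algorithm 1 and the reduction above use no such methods. If $\gamma<k/2+1$, then $(2h+3)\gamma<(k+2)h$ for large $h$. We obtain the following.

**Corollary 2.** *Assume the combinatorial clique hypothesis. For every fixed $k\ge1$ and $\epsilon>0$, no combinatorial algorithm solves pattern based linear regression with at most $k$ don't cares, over four letters, in $O(N^{k/2+1-\epsilon})$ time.*

## 5 Discussion

For a fixed alphabet and fixed $k$, we determined the worst case number of count vectors for don't care, degenerate and approximate patterns. We also showed that the optimal pattern can be found within a logarithmic factor of this number. The hardest patterns have length about $\sqrt N$. Shorter patterns have fewer positions to alter, while longer ones either have few near copies or are nearly periodic.

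These are worst case results, and we have not implemented the algorithm. Its constants grow quickly with $k$, and the trie may occupy $\Theta(N^{k/2+1})$ words. For patterns shorter than $\sqrt N$ it tries all altered positions, so pruning as in [1] remains relevant on typical data. Closed patterns and sliding may both lower the mismatch threshold, which is why we treat that threshold as part of the pattern.

Corollary 2 does not exclude algebraic speedups. Let $\omega$ be the exponent of matrix multiplication. By Theorem 3, an exponent below $\omega(k+2)/6$ would improve on the clique algorithm of Nešetřil and Poljak [17] for large cliques. Since the score (1) depends only on sums of degree at most two in the counts, an exponent between this value and $k/2+1$ may be attainable for least squares. It also remains open whether the square root law holds when insertions and deletions are allowed.
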